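# The Logarithmic Price of Log-Concave Priors in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized priors and mutual information bounds can remove logarithmic factors from the rates of fractional posteriors and of their variational approximations. In logistic regression with a fixed design, Khribch and Alquier obtain in this way the order $d/n$, with a constant and a remainder that depend on the design and on the size of the parameter.

This work determines how far that result can be improved. Let the covariates have norm at most $B$, let the parameter have norm at most $R$, and put $\Lambda=\min\{n/d,\,BR/\sqrt d\}$. For $d\ge4$ and large $\Lambda$, we construct a design on which the minimax squared Hellinger risk is $O(d/n)$, while every log-concave prior has a worst-case risk of order at least $(d/n)\log\Lambda$. This holds for the posterior, for fractional posteriors at a fixed temperature, for their Gaussian approximations, and for maximum likelihood with any convex penalty. Upper bounds valid for all designs show that this order is exact at every fixed temperature below one. We also prove that, in the worst case, the mutual information bound itself cannot go below this order for any estimator.

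## 1 Introduction and Motivation

### 1.1 Localization and Logarithmic Factors

PAC-Bayes inequalities give convergence rates for fractional posteriors under a prior mass condition alone (Zhang, 2006; Bhattacharya et al., 2019), and they extend to variational approximations (Alquier and Ridgway, 2020). In parametric models, the resulting rates carry a factor $\log n$.

Building on the localization of Catoni (2007), Khribch and Alquier (2024), hereafter KA, remove this factor. Their main non-conjugate example is logistic regression with a Gaussian prior, where they replace the rate $d\log(nd)/n$ of Alquier and Ridgway by $d/n$.

Their bound is not uniform. Its constant grows linearly in $BR$. It also has a remainder, which their estimate makes small only when $n\lambda_{\min}(G_n)$ is exponentially large in $BR$, where $G_n$ is the Gram matrix. One may ask whether a better proof, a better prior or a larger variational family would give $d/n$ with a universal constant.

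### 1.2 Logistic Regression with an Arbitrary Design

For Gaussian designs and large enough samples, the maximum likelihood estimator (MLE) has risk of order $d/n$ (Chardon et al., 2024). For arbitrary designs, Baraud and Chen (2020) obtain $(d/n)\log(en/d)$ in squared Hellinger distance with a $\rho$-estimator. The lower bounds of Hazan et al. (2014) concern the excess logistic loss when the model is not assumed correct.

The closest work is that of Chardon, Pathak and Zhivotovskiy (2026). They show that the worst-case log-likelihood ratio is of order $d\log(en/d)$ for $d\ge3$, using polynomial covariates and rare responses. Our design uses these two ingredients as well. Their result does not concern the estimation error, and a large likelihood ratio need not produce a large error: fitting one rare response perfectly adds only a constant to the total Hellinger loss.

Limitations of mutual information (MI) bounds are known for learning thresholds (Bassily et al., 2018) and for stochastic convex optimization (Livni, 2023). They concern generalization errors, rather than estimation in a well-specified model.

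### 1.3 Our Contributions

Our main result, Theorem 1, is a single design on which all log-concave priors lose a logarithmic factor against the minimax risk. The prior may depend on the design and on $R$. The result covers exact posteriors, variational approximations and penalized likelihood estimators, including their approximate versions.

Theorem 2 gives matching upper bounds for the estimator of KA. It replaces their linear dependence on $BR$ by a logarithmic one. It has no remainder and no condition on $G_n$.

Theorem 3 concerns the method of proof. On some design, the MI bound of KA is of order at least $(d/n)\log\Lambda$ for every generalized posterior, log-concave or not.

Section 2 sets the notation, Section 3 states the results, and Section 4 gives two applications. The proofs are in Section 5. Section 6 discusses the Kullback–Leibler risk and the scope of the results.

## 2 Notations and Preliminaries

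A design consists of $z_1,\dots,z_n\in\mathbb R^d$ with $\|z_i\|\le B$ and $n\ge d$. The sample $\mathcal S$ consists of independent responses $Y_i\in\{-1,+1\}$ with laws $P_{i,\theta_0}$, where
$$p_{i,\theta}(y)=\sigma(yz_i^\top\theta),\qquad \sigma=\psi',\qquad \psi(u)=\log(1+e^u).$$
We call $z_i^\top\theta$ the $i$-th logit, and write
$$\ell(\theta)=\sum_{i:\,z_i\ne0}\psi(-Y_iz_i^\top\theta),\qquad r_n(\theta)=\ell(\theta)-\ell(\theta_0),\qquad G_n=\frac1n\sum_iz_iz_i^\top.$$

The averages over $i$ of
$$KL_i=KL(P_{i,\theta_0}\|P_{i,\theta}),\qquad \mathcal D_{\alpha,i}=\mathcal D_\alpha(P_{i,\theta}\|P_{i,\theta_0}),\qquad H_i^2=\sum_y\Big(\sqrt{p_{i,\theta}(y)}-\sqrt{p_{i,\theta_0}(y)}\Big)^2$$
are denoted by $\overline{KL}(\theta)$, $\overline{\mathcal D}_\alpha(\theta)$ and $\overline H{}^2(\theta)$. Here $\mathcal D_\alpha$ is the Rényi divergence of order $\alpha\in(0,1)$. We have $KL_i\ge H_i^2$ and $\mathcal D_{\alpha,i}\ge\alpha H_i^2$ (van Erven and Harremoës, 2014), so Hellinger lower bounds transfer to the other two risks. The letters $c,C$ denote positive universal constants, which may change from line to line.

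A log-concave prior has a density $\pi\propto e^{-\Omega}$, where $\Omega:\mathbb R^d\to(-\infty,\infty]$ is convex. At temperature $\alpha\in(0,1]$, the variational objective is
$$J(\rho)=\alpha\,\mathbb E_{\theta\sim\rho}[r_n(\theta)]+KL(\rho\|\pi).$$
A family $\mathcal F$ of log-concave densities is *stable* if it is preserved by the maps $\theta\mapsto t\theta+h$, for $t\in(0,1]$ and $h\in\mathbb R^d$. The full and the mean-field Gaussian families are stable. So is the family of all log-concave densities, over which $J$ is minimized by the fractional posterior $\pi_{n,\alpha}\propto e^{-\alpha\ell-\Omega}$.

**Definition 1.** A *log-concave procedure* is a possibly randomized map $\mathcal S\mapsto\hat\rho$ of one of the following two kinds, where $\Omega$ does not depend on the responses.

1. The output $\hat\rho$ belongs to a stable family $\mathcal F$, and its gap is $\delta=J(\hat\rho)-\inf_{\mathcal F}J$.
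2. The output is a point mass at $\hat\theta$, and its gap is $\delta=(\alpha\ell+\Omega)(\hat\theta)-\inf(\alpha\ell+\Omega)$. Here $\Omega$ is any proper convex function.

The objective at the output and the gap are assumed finite, and we put $\Delta=\mathbb E[\delta]$.

We recall two results of KA, both for $\alpha<1$. Their Theorem 1 states that any data-dependent distribution $\hat\rho$, called a generalized posterior, satisfies
$$\mathbb E\,\mathbb E_{\hat\rho}[\overline{\mathcal D}_\alpha]\le\mathcal B_\alpha(\hat\rho,\theta_0):=\frac{\alpha\,\mathbb E\,\mathbb E_{\hat\rho}[r_n]+\mathcal I(\theta,\mathcal S)}{n(1-\alpha)},\tag{2.1}$$
where $\mathcal I(\theta,\mathcal S)$ is the mutual information between the sample and $\theta\sim\hat\rho$. Their Lemma 9 gives, for a procedure of the first kind and any fixed $\rho_0\in\mathcal F$,
$$\frac{n(1-\alpha)}2\,\mathbb E\,\mathbb E_{\hat\rho}[\overline{\mathcal D}_\alpha]\le\alpha n\,\mathbb E_{\rho_0}[\overline{KL}]+KL(\rho_0\|\pi)+\log Z+\Delta,\tag{2.2}$$
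where $Z=\mathbb E_\pi[\exp(-n(1-\alpha)\overline{\mathcal D}_\alpha/2)]$.

## 3 Main Results

Throughout, $\Lambda=\min\{n/d,\,BR/\sqrt d\}$.

**Theorem 1.** *Let $d\ge4$, $\alpha\in(0,1]$ and $\alpha\Lambda\ge C$. There is a design with $G_n\succ0$ that has the following two properties.*

*(i) For every log-concave procedure at temperature $\alpha$, there is a $\theta_0$ with $\|\theta_0\|\le R$ such that*
$$\mathbb E\,\mathbb E_{\theta\sim\hat\rho}\big[\overline H{}^2(\theta)\big]\ \ge\ c\,\frac dn\log(\alpha\Lambda)-\frac{\Delta}{\alpha n}.$$

*(ii) There is an estimator $\tilde\theta$ such that $\sup_{\|\theta_0\|\le R}\mathbb E[\overline H{}^2(\tilde\theta)]\le Cd/n$.*

The mechanism is the following. In each block of four coordinates, a rare positive response occurs with constant probability. Fitting it gains a logarithmic amount of log-likelihood, but requires moving the fourth coordinate. This gain outweighs a logarithmic number of ordinary observations, which are then all badly predicted. A convex penalty steep enough to prevent the move also prevents the procedure from reaching some parameter of norm $R$.

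The next result shows that the loss cannot be larger.

**Theorem 2.** *Consider any design, any $\theta_0\in\mathbb R^d$, and a procedure of the first kind with $\pi=\mathcal N(0,\tau^2I_d)$.*

*(i) If $\alpha<1$ and $\mathcal F$ contains all nondegenerate Gaussians, then*
$$\mathbb E\,\mathbb E_{\hat\rho}[\overline{\mathcal D}_\alpha]\le\frac1{n(1-\alpha)}\left[d\log\frac{503\max(1,B^2\tau^2)}{1-\alpha}+\frac{\|\theta_0\|^2}{\tau^2}+2\Delta\right].$$

*(ii) For every $\alpha\in(0,1]$ and every stable $\mathcal F$,*
$$\mathbb E\,\mathbb E_{\hat\rho}[\overline H{}^2]\le\frac Cn\left[d\log\frac{en}d+\frac{d+\|\theta_0\|^2/\tau^2+\Delta}{\alpha}\right].$$

Part (i) is the counterpart of Theorem 5 of KA, with the same risk and prior. Part (ii) rests on a standard bracketing argument. Taking $\tau^2=R^2/d$ in both parts, and comparing with Theorem 1, we obtain the exact rate.

**Corollary 1.** *Fix $\alpha\in(0,1)$, and let $d\ge4$ and $\Lambda\ge C/\alpha^2$. Up to constants depending only on $\alpha$,*
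$$\sup_{\text{designs}}\ \inf_{\hat\rho}\ \sup_{\|\theta_0\|\le R}\mathbb E\,\mathbb E_{\hat\rho}[\overline H{}^2]\ \asymp\ \frac dn\,\log\min\Big\{\frac nd,\frac{BR}{\sqrt d}\Big\},$$
*where the infimum is over log-concave procedures at temperature $\alpha$ with zero gap. The Gaussian variational approximation with prior $\mathcal N(0,R^2I_d/d)$ attains this order. When $BR/\sqrt d\le n/d$, the same statement holds for $\overline{\mathcal D}_\alpha$.*

Theorem 1 leaves open the possibility of applying (2.1) to a different kind of estimator. This does not remove the logarithm from the bound.

**Theorem 3.** *Let $d\ge3$ and $\Lambda\ge C$. There is a design on which the conclusion of Theorem 1(ii) holds, and on which, for every $\alpha\in(0,1)$ and every generalized posterior $\hat\rho$,*
$$\sup_{\|\theta_0\|\le R}\mathcal B_\alpha(\hat\rho,\theta_0)\ge c\,\alpha\,\frac dn\log\Lambda.$$

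As KA observe, (2.1) is the PAC-Bayes bound in expectation optimized over the prior. Theorem 3 therefore applies to every localization of that bound.

## 4 Applications

### 4.1 Maximum Likelihood and Convex Penalties

Let $\hat\theta$ maximize the log-likelihood up to an additive error of one. Such a point exists even for separable data. Theorem 1 applies with $\alpha=1$, $\Omega=0$ and $R$ large, and inequality (5.4) below gives the reverse bound.

Thus, for $d\ge4$ and $n\ge Cd$, the worst-case squared Hellinger risk of the MLE is of order exactly $(d/n)\log(n/d)$, and the MLE is not minimax. No ridge, lasso or other convex penalty chosen from the design repairs this.

### 4.2 The Dimension Assumption

The general rate of KA (their Theorem 2) uses two assumptions. The first compares $\overline{KL}$ with $\overline{\mathcal D}_\alpha$. The second, at the parametric exponent, asks that $\beta\,\mathbb E_{\pi_{-\beta}}[\overline{KL}]\le d_\pi$, where $\pi_{-\beta}\propto e^{-\beta\overline{KL}}\pi$.

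For $\pi=\mathcal N(0,\tau^2I_d)$, the second assumption holds on every design. Indeed, integration by parts gives
$$\mathbb E_{\pi_{-\beta}}\big\langle\theta-\theta_0,\ \beta\nabla\overline{KL}(\theta)+\theta/\tau^2\big\rangle=d.$$
By convexity, $\overline{KL}(\theta)\le\langle\theta-\theta_0,\nabla\overline{KL}(\theta)\rangle$. Moreover, $\langle\theta-\theta_0,\theta\rangle\ge-\|\theta_0\|^2/4$. Hence $d_\pi=5d/4$ is admissible when $\tau^2=R^2/d$.

By Theorem 1, the risk need not be $O(d_\pi/n)$. The first assumption therefore cannot be dropped, even if the conclusion is weakened to the Hellinger risk.

## 5 Proofs

We write $v_i=z_i^\top(\theta-\theta_0)$, $w_i=\psi''(z_i^\top\theta_0)$ and $\mathcal H(\theta)=\sum_iH_i^2$.

### 5.1 Two Lemmas

**Lemma 1.** *For every $\theta$ and every $i$,*
$$KL_i\le2w_i(\cosh v_i-1),\qquad \mathcal D_{\alpha,i}\ge\frac{\alpha w_i}6\min(v_i^2,1),\qquad H_i^2\ge\frac{w_i}{24}\min(v_i^2,1).$$

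*Proof.* With $u=z_i^\top\theta_0$, we have
$$KL_i=\psi(u+v_i)-\psi(u)-v_i\psi'(u),$$
$$(1-\alpha)\mathcal D_{\alpha,i}=\alpha\psi(u+v_i)+(1-\alpha)\psi(u)-\psi(u+\alpha v_i).$$
The inequality $|\psi'''|\le\psi''$, used in this way by Bach (2010), gives $w_ie^{-|s|}\le\psi''(u+s)\le2w_i\cosh s$. Integrating the upper bound twice proves the first claim.

For $|v_i|\le1$, the lower bound gives $\mathcal D_{\alpha,i}\ge\alpha w_iv_i^2/(2e)$. The derivative of $\mathcal D_{\alpha,i}$ in $v_i$ has the sign of $v_i$, so the second claim follows. For the third, use $H_i^2=2(1-e^{-\mathcal D_{1/2,i}/2})$ and $2(1-e^{-x})\ge x$ on $[0,1]$. ∎

Up to an additive constant, the objective of a log-concave procedure is
$$\mathbb E_\rho[\alpha\ell+\Omega]-\mathrm{Ent}(\rho),$$
where the differential entropy $\mathrm{Ent}$ is omitted for procedures of the second kind. The next lemma uses the shrinking argument familiar from exponential weights (Hazan et al., 2007).

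**Lemma 2.** *For every $x\in\mathbb R^d$, we have $\mathbb E_{\hat\rho}[\alpha\ell+\Omega]\le\alpha\ell(x)+\Omega(x)+2d+2\delta$.*

*Proof.* Put $f=\alpha\ell+\Omega$, and compare $\hat\rho$ with its image under $\theta\mapsto(\theta+x)/2$. The entropy decreases by $d\log2$. By convexity,
$$\mathbb E_{\hat\rho}[f]\le\tfrac12\mathbb E_{\hat\rho}[f]+\tfrac12f(x)+d\log2+\delta.\qquad∎$$

### 5.2 Construction of the Design

Rescaling the covariates and the parameter in opposite ways preserves $BR$, so we assume $B=4$. Put
$$M=\lfloor(\alpha\Lambda)^{1/5}\rfloor,\qquad L=\log M,\qquad N=\lfloor L/24\rfloor,\qquad \phi_k=(1,\,k/M,\,k^2/M^2).$$
By hypothesis, $M$ exceeds a universal constant of our choice. Also $n\ge M^5d$ and $R\ge M^5\sqrt d/(4\alpha)$.

Form $\lfloor d/4\rfloor$ disjoint blocks of four coordinates. Each block carries the following covariates, which vanish outside it:

- **type I:** $(2\phi_k,\,0)$, for $k=1,\dots,M$;
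- **type II:** $(\phi_k,\,1)$, for $k=1,\dots,M$;
- **type III:** $N$ copies of $(0,0,0,2/L)$.

We add $Md$ covariates $\zeta_i/R$ of **type IV**. The vectors $\zeta_i\in\{-1,1\}^d$ are chosen so that, for all unit vectors $a$,
$$\sum_i|\zeta_i^\top a|\le2Md,\qquad\sum_i\min(|\zeta_i^\top a|,1)\ge\frac{Md}{12}.\tag{5.1}$$

To see that such vectors exist, draw them uniformly and independently. Then $\mathbb E|\zeta_i^\top a|\le1$, and the Paley–Zygmund inequality gives $\mathbb E\min(|\zeta_i^\top a|,1)\ge3/32$. By symmetrization and contraction, the expected uniform deviation of each of the two empirical means is at most $4\sqrt{d/(Md)}=4/\sqrt M$. For large $M$, both deviations are below $1/96$ with positive probability.

All these covariates have norm at most $4$, and there are at most $2Md\le n$ of them. The remaining covariates are zero. In particular $\ell(0)\le2Md$, and $G_n\succ0$ by (5.1).

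Let $\|\theta_0\|\le R$. By (5.1), at least $Md/24$ observations of type IV have $|v_i|\ge\|\theta-\theta_0\|/(24R)$, and at most $Md/48$ have $|z_i^\top\theta_0|>96$. Lemma 1 therefore gives, for all $\theta\in\mathbb R^d$,
$$\sum_{\text{type IV}}H_i^2\ \ge\ c\,Md\,\min\Big(\frac{\|\theta-\theta_0\|^2}{R^2},1\Big).\tag{5.2}$$

### 5.3 Proof of Theorem 1(i)

Put $X=\mathbb E_{\hat\rho}[\mathcal H]+\delta/\alpha$. It suffices to find a $\theta_0$ such that $\mathbb E[X]\ge cdL$. We bound $X$ for each realization of the sample and of $\hat\rho$. If $\delta>\alpha Md$, then $X\ge Md$, so we only need to examine realizations with $\delta\le\alpha Md$.

Let $m$ be the mean of $\hat\rho$. We will use Grünbaum's inequality: a log-concave law gives probability at least $1/e$ to every closed half-space containing its mean (Lovász and Vempala, 2007, Lemma 5.12). This is trivially true of a point mass.

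**Step 1: the mean lies in a fixed convex set.** If $\Omega(0)=\infty$, let $K=\{\Omega<\infty\}$. Otherwise, normalize $\Omega(0)=0$ and let $K=\{\Omega\le6Md\}$.

In both cases $m\in K$. This follows from Jensen's inequality, combined in the second case with Lemma 2 at $x=0$:
$$\Omega(m)\le\mathbb E_{\hat\rho}[\Omega]\le2Md+2d+2Md\le6Md.$$

**Step 2: priors that are too narrow.** Suppose that $K$ does not contain the closed ball of radius $R/2$ centered at the origin. By separation, there is a unit vector $a$ with $a^\top\theta\le R/2$ on $K$. Take $\theta_0=Ra$.

By Step 1 and Grünbaum's inequality, $\|\theta-\theta_0\|\ge R/2$ with $\hat\rho$-probability at least $1/e$. Then (5.2) gives $X\ge cMd$, and the proof is complete in this case.

**Step 3: the parameter for wide priors.** From now on, $\Omega(0)=0$ and $\Omega\le6Md$ on that ball. Let $\theta_0$ equal $(-L/2,0,0,-L/2)$ on each block, and zero on the unused coordinates. Then $\|\theta_0\|\le R/2$. The true logits are $-L$ for types I and II, and $-1$ for type III.

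If $\|m\|>R$, Grünbaum's inequality and (5.2) again give $X\ge cMd$. We therefore assume $\|m\|\le R$. Since $0=\frac13m+\frac23(-m/2)$, convexity gives
$$\mathbb E_{\hat\rho}[\Omega]\ge\Omega(m)\ge-2\,\Omega(-m/2)\ge-12Md.\tag{5.3}$$

Call a block *active* if exactly one of its $2M$ responses of types I and II is positive, and this response is of type II. Each of these responses is positive with probability $1/(M+1)$. A block is thus active with probability $(M/(M+1))^{2M}\ge e^{-2}$, and the number $A$ of active blocks satisfies $\mathbb E[A]\ge cd$.

Let $Q(\theta)$ be the number of blocks in which the fourth coordinate of $\theta$ exceeds $-L/4$. In such a block, the $N$ logits of type III exceed $-1/2$. By Lemma 1,
$$\mathcal H(\theta)\ge cL\,Q(\theta).$$

**Step 4: a translation that improves the likelihood.** On an active block whose positive response has index $j$, set
$$h=\frac L6\Big(-\frac12-j^2,\ 2Mj,\ -M^2,\ \frac32\Big),$$
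and set $h=0$ on all other coordinates. With $\eta=\alpha/M^2$, we have
$$\|h\|\le\frac{LM^2\sqrt d}4\le\frac{\eta R}2.$$

In an active block, replacing $\theta$ by $\theta+h$ changes the logits of types I, II and III respectively by
$$-\frac L6\big(1+2(k-j)^2\big),\qquad\frac L6\big(1-(k-j)^2\big),\qquad\frac12.$$
Hence no loss of type I or II increases. The losses of type III increase by at most $N/2\le L/48$ in total.

Let $u_{\rm I}$ and $u_{\rm II}$ be the two logits of index $j$ at $\theta$. The fourth coordinate of the block equals $u_{\rm II}-u_{\rm I}/2$. If it is at most $-L/4$, then $\max(u_{\rm I},-u_{\rm II})\ge L/6$. The two corresponding losses are $\psi(u_{\rm I})$ and $\psi(-u_{\rm II})$, and the translation lowers both arguments by $L/6$. Since $\psi'\ge1/2$ on $[0,\infty)$, one of these losses decreases by at least $L/12$.

By (5.1), the total loss of type IV increases by at most $2Md\|h\|/R\le\eta Md$. Summing these contributions, we obtain, for every $\theta$,
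$$\ell(\theta+h)\le\ell(\theta)-\frac L{16}A+\frac L{12}Q(\theta)+\eta Md.$$

**Step 5: the prior does not resist this translation.** Compare $\hat\rho$ with its image under $\theta\mapsto\theta'=(1-\eta)(\theta+h)$, which is an admissible competitor. There are three further costs.

- By convexity and $\ell\ge0$, we have $\ell(\theta')\le\ell(\theta+h)+2\eta Md$.
- We have $\theta'=(1-\eta)\theta+\eta g$ with $g=(1-\eta)h/\eta$, and $\|g\|\le R/2$. Thus $\Omega(\theta')\le(1-\eta)\Omega(\theta)+6\eta Md$. By (5.3), the expectation of $\Omega$ increases by at most $18\eta Md$.
- The entropy, if present, decreases by $-d\log(1-\eta)\le\eta Md$.

The objective cannot decrease by more than $\delta$. Since $\eta Md=\alpha d/M$, it follows that
$$\frac L{12}\,\mathbb E_{\hat\rho}[Q]+\frac\delta\alpha\ \ge\ \frac L{16}A-\frac{22d}M.$$
Together with Step 3, this gives $X\ge c\,(LA/16-22d/M)$. The same inequality holds for the realizations set aside, where $X\ge cMd$. Taking expectations gives $\mathbb E[X]\ge cdL$ for large $M$. ∎

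### 5.4 Proof of Theorem 1(ii)

We treat each block with the $\rho$-estimator of Baraud and Birgé (2018). It bounds the contribution of every observation, so a single rare response cannot outweigh many others.

**Lemma 3.** *In a logistic model of dimension at most four, there is an estimator with $\mathbb E[\mathcal H(\hat\theta)]\le C$ for every $\theta_0$.*

*Proof.* Define
$$T(\theta,\theta')=\sum_i\tanh\Big(\frac14\log\frac{p_{i,\theta'}(Y_i)}{p_{i,\theta}(Y_i)}\Big),$$
and let $\hat\theta$ minimize $\sup_{\theta'}T(\cdot,\theta')$ up to an error of one. Since $\tanh(\frac12\log x)=(x-1)/(x+1)\le(x-1)/2$, we have $\mathbb E[T(\theta_0,\theta)]\le-\mathcal H(\theta)/4$.

Put $U(\theta)=T(\theta_0,\theta)-\mathbb E[T(\theta_0,\theta)]$ and $U^*=\sup_\theta[U(\theta)-\mathcal H(\theta)/8]$. Then $T(\theta_0,\theta)\le U^*-\mathcal H(\theta)/8$. By antisymmetry of $T$,
$$\mathcal H(\hat\theta)/8-U^*\le T(\hat\theta,\theta_0)\le U^*+1.$$
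It remains to prove that $\mathbb E[U^*]\le C$.

Fix $r\ge1$, and let $F_i=\sup_{\mathcal H(\theta)\le r}\min(|v_i|,1)$. We first bound this envelope by sampling leverage scores, in the spirit of Cohen et al. (2015). Let $\nu_i$ be independent Poisson variables with means $w_i/(24r)$, and put
$$q(\theta)=\sum_i\nu_iv_i^2,\qquad\lambda_i(\nu)=\sup_\theta\frac{v_i^2}{q(\theta)+v_i^2},$$
with $0/0=0$. If $\mathcal H(\theta)\le r$, then Lemma 1 gives
$$\mathbb E[e^{-q(\theta)}]=\exp\Big(-\sum_i\frac{w_i}{24r}(1-e^{-v_i^2})\Big)\ge e^{-1}.$$
Since $\lambda_i\ge e^{-q(\theta)}\min(v_i^2,1)$, we obtain $\mathbb E[\lambda_i]\ge F_i^2/e$.

Let $\nu^{(i)}$ be $\nu$ with its $i$-th entry lowered by one. For $\nu_i\ge1$, the number $\lambda_i(\nu^{(i)})$ is the leverage score of $z_i$ in $\sum_k\nu_kz_kz_k^\top$. Counted with multiplicity, these scores sum to the rank. The Poisson size-bias identity thus gives
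$$\sum_i\frac{w_i}{24r}\,\mathbb E[\lambda_i(\nu)]=\mathbb E\sum_i\nu_i\lambda_i(\nu^{(i)})\le4.$$
Hence $\sum_iw_iF_i^2\le Cr$.

Let $\xi_i$ indicate the less likely value of $Y_i$ under $\theta_0$, so that $\mathbb E[\xi_i]\le2w_i$. Then $U(\theta)=\sum_i(\xi_i-\mathbb E\xi_i)g_i(v_i)$, where $g_i$ is the difference between the two possible values of the $i$-th term of $T(\theta_0,\theta)$. Each $g_i$ is continuous and strictly monotone, and $|g_i(v)|\le2\min(|v|,1)$.

A condition $g_i(v_i)>t$ is either trivial or an affine inequality in $\theta$. The functions $i\mapsto g_i(v_i)$ with $\mathcal H(\theta)\le r$ therefore form a VC-subgraph class of bounded index, with envelope $2F_i$. For such a class, Dudley's bound gives, for random signs $\varepsilon_i$ and every index set $I$,
$$\mathbb E\sup\Big|\sum_{i\in I}\varepsilon_ig_i(v_i)\Big|^4\le C\Big(\sum_{i\in I}F_i^2\Big)^2$$
(van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.5). By symmetrization, $U_r=\sup_{\mathcal H\le r}|U|$ satisfies
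$$\mathbb E[U_r^4]\le C\,\mathbb E\Big(\sum_i\xi_iF_i^2\Big)^2\le Cr^2.$$
Finally, $U^*\le U_1+\sum_{k\ge1}(U_{2^k}-2^{k-4})_+$. Since $(x-a)_+\le x^4/a^3$, the $k$-th term has expectation at most $C2^{-k}$. ∎

Apply Lemma 3 to the observations of types I to III of each block. The total expected loss on these observations is at most $Cd$.

For type IV, let $\check\theta$ be the MLE over the ball of radius $R$, computed from those observations alone. Put $x=(\check\theta-\theta_0)/R$ and $\Xi=\sum_{\text{type IV}}(\mathbf 1_{Y_i=1}-p_{i,\theta_0}(1))\zeta_i$. Then $\|x\|\le2$ and $\mathbb E\|\Xi\|^2\le Md^2$. By (5.2) and the optimality of $\check\theta$,
$$cMd\,\|x\|^2\le\sum_{\text{type IV}}H_i^2\le\sum_{\text{type IV}}KL_i\le\Xi^\top x.$$
The loss of type IV is thus at most $\|\Xi\|^2/(cMd)$, whose expectation is at most $Cd$.

We have built laws $\hat P_i$, taken uniform when $z_i=0$, with $\mathbb E\sum_iH^2(\hat P_i,P_{i,\theta_0})\le Cd$. Let $\tilde\theta$ minimize $\sum_iH^2(\hat P_i,P_{i,\theta})$ over the ball. By the triangle inequality, this multiplies the loss by at most four. ∎

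### 5.5 Proof of Theorem 2

**Part (i).** We evaluate (2.2) using the curvature at $\theta_0$ of each observation. Put
$$\kappa=\max(1,B\tau),\qquad x_i=\tau z_i/\kappa,\qquad W=\alpha\sum_iw_ix_ix_i^\top,$$
so that $\|x_i\|\le1$. Take $\rho_0=\mathcal N\big(\theta_0,(\tau/\kappa)^2(I+W)^{-1}\big)$.

Under $\rho_0$, the variable $v_i$ is centered Gaussian with variance $s_i^2=x_i^\top(I+W)^{-1}x_i\le1$. By Lemma 1, $\mathbb E_{\rho_0}[KL_i]\le2w_i(e^{s_i^2/2}-1)\le\frac32w_is_i^2$. Also $\alpha\sum_iw_is_i^2\le d$. The formula for the divergence between two Gaussians then gives
$$\alpha n\,\mathbb E_{\rho_0}[\overline{KL}]+KL(\rho_0\|\pi)\le\frac{3d}2+d\log\kappa+\frac{\|\theta_0\|^2}{2\tau^2}+\frac12\log\det(I+W).$$

We now show that $\log Z$ cancels the determinant. Let $\nu_i(s)$ be independent Poisson processes with rates $\alpha w_i$. Put $A_s=\sum_i\nu_i(s)x_ix_i^\top$ and $t=(1-\alpha)/12$. By Lemma 1, the Poisson Laplace transform and a Gaussian integral,
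$$Z\le\mathbb E_\pi\exp\Big(-t\sum_i\alpha w_i\big(1-e^{-v_i^2/(2\kappa^2)}\big)\Big)=\mathbb E_\nu\mathbb E_\pi\exp\Big(-\sum_i\frac{\nu_i(t)v_i^2}{2\kappa^2}\Big)\le\mathbb E_\nu\det(I+A_t)^{-1/2}.$$

Let $\Phi_s=[\det(I+W)/\det(I+A_s)]^{1/2}$. A jump of $\nu_i$ multiplies $\Phi_s$ by $(1+l_i)^{-1/2}\le1-l_i/4$, where $l_i=x_i^\top(I+A_s)^{-1}x_i\le1$. By the arithmetic-geometric mean inequality,
$$\sum_i\alpha w_il_i\ge\mathrm{Tr}\big[(I+A_s)^{-1}(I+W)\big]-d\ge d\,\Phi_s^{2/d}-d.$$
By Jensen's inequality, $\varphi(s)=\mathbb E[\Phi_s]$ therefore satisfies $\varphi'\le-\frac d4(\varphi^{1+2/d}-\varphi)$. Equivalently, $y=\varphi^{-2/d}$ satisfies $y'\ge(1-y)/2$. Hence $y(t)\ge1-e^{-t/2}\ge(1-\alpha)/25$, and
$$\log Z\le-\frac12\log\det(I+W)+\frac d2\log\frac{25}{1-\alpha}.$$
Substituting in (2.2) and using $25e^3<503$ proves the claim.

**Part (ii).** We use upper brackets, as in Wong and Shen (1995). Put $\Gamma=\lceil n/d\rceil^2$, and partition $\mathbb R^d$ according to the vector $(\lfloor\Gamma\sigma(z_i^\top\theta)\rfloor)_{i\le n}$. The cells are determined by at most $n\Gamma$ half-spaces. By Sauer's lemma, there are at most $(en\Gamma/d)^d$ of them.

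On a cell, each $\sqrt{p_{i,\theta}(y)}$ varies by at most $d/n$. Replacing it by its supremum, we have, for every $\theta'$ in the cell,
$$\mathbb E\sup_{\text{cell}}e^{-r_n/2}\le\prod_i\Big(1-\frac{H_i^2(\theta')}2+\frac{2d}n\Big)\le e^{2d-\mathcal H(\theta')/2}.$$
Thus $\mathbb E\sup_{\text{cell}}e^{(\mathcal H-r_n)/2}\le e^{2d}$. Summing over the cells and using Jensen's inequality gives
$$\mathbb E\sup_\theta\big[\mathcal H(\theta)-r_n(\theta)\big]\le Cd\log(en/d).\tag{5.4}$$
Finally, Lemma 2 at $x=\theta_0$ gives $\alpha\,\mathbb E_{\hat\rho}[r_n]\le\|\theta_0\|^2/(2\tau^2)+2d+2\delta$. Combining the two bounds proves the claim. ∎

### 5.6 Proof of Theorem 3

Normalize $B=4$, and take $M=\lfloor\Lambda^{1/5}\rfloor$ and $L=\log M$. The design has $\lfloor d/3\rfloor$ blocks of three coordinates, each carrying $\phi_1,\dots,\phi_M$. The other covariates are zero. Lemma 3, applied to each block, gives an estimator with risk at most $Cd/n$.

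**One block.** Consider the parameters
$$\vartheta^0=(-L,0,0),\qquad\vartheta^j=L(-j^2,\,2Mj,\,-M^2),\quad1\le j\le M.$$
Their $k$-th logits are $-L$ and $-L(k-j)^2$. Fix a kernel from the responses of the block to $\mathbb R^3$. Under $\vartheta^j$, let $\mathcal I_j$ be its mutual information and $\mathcal R_j$ its expected negative log-likelihood ratio. Put $b_j=\alpha\mathcal R_j+\mathcal I_j$.

The Donsker–Varadhan inequality gives $\mathcal R_j+\mathcal I_j\ge0$. Hence $b_j\ge(1-\alpha)\mathcal I_j\ge0$. Since also $b_j\ge\alpha\mathcal R_j$, we have
$$b_0+\frac1M\sum_{j=1}^Mb_j\ge\alpha(1-\alpha)\Big(\mathcal I_0+\frac1M\sum_{j=1}^M\mathcal R_j\Big).\tag{5.5}$$

Let $y^j$ be the response vector whose only positive entry is the $j$-th, and let $p_\theta$ be the likelihood of the block. Put $a_j=\mathbb E[-\log p_\theta(y^j)\mid\mathcal S=y^j]$, and let $\bar a$ be the average of the $a_j$.

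Under $\vartheta^j$, the vector $y^j$ has probability at least $1/(2e)$. The entropy of the sample is at most $C$, because a response with logit $-x\le0$ has entropy at most $(1+x)e^{-x}$. Therefore $\mathcal R_j\ge a_j/(2e)-C$.

Under $\vartheta^0$, the event $\mathcal S\in\{y^1,\dots,y^M\}$ has probability at least $1/e$, and $\mathcal S$ is uniform given this event. Its conditional entropy given the event and $\theta$ is at most $\bar a$, since $\sum_jp_\theta(y^j)\le1$. The chain rule gives $\mathcal I_0\ge(L-\bar a)_+/e$.

Whatever the value of $\bar a$, the right-hand side of (5.5) is thus at least $\alpha(1-\alpha)(L/(2e)-C)$.

**All blocks.** Draw the blocks of $\theta_0$ independently, equal to $\vartheta^0$ with probability $1/2$ and to each other $\vartheta^j$ with probability $1/(2M)$. Then $\|\theta_0\|\le2LM^2\sqrt d\le R$.

Given $\theta_0$, the samples $\mathcal S_b$ of the blocks are independent, so that $\mathcal I(\theta,\mathcal S)\ge\sum_b\mathcal I(\theta_b,\mathcal S_b)$. The ratio $r_n$ is also a sum over blocks. The kernel from $\mathcal S_b$ to $\theta_b$ depends on $\theta_0$ only through the other blocks, and we average over those. Mutual information is convex in the kernel, and the expected ratio is linear in it, so the one-block bound applies to the averaged kernel.

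Summing over $b$, the average of $n(1-\alpha)\mathcal B_\alpha(\hat\rho,\theta_0)$ is at least $c\,\alpha(1-\alpha)dL$. ∎

## 6 Discussion

### 6.1 The Kullback–Leibler Risk

KA ask, in their Subsection 6.3, whether the output of a stochastic gradient method attains $d/n$ in the Kullback–Leibler risk. By Theorem 1, no method that nearly minimizes the Gaussian variational objective does so with a universal constant.

If the constant may depend on the radii, as theirs does, the answer is positive. Their method returns a Gaussian $\rho$ whose mean and covariance factor have joint norm at most $R_{\rm sgd}$. Under $\rho$, each $v_i$ is Gaussian, with
$$\mathbb E_\rho[v_i^2]\le S:=B^2(R_{\rm sgd}+R)^2,\qquad\mathbb E_\rho[v_i^4]\le3\big(\mathbb E_\rho[v_i^2]\big)^2.$$
The Cauchy–Schwarz inequality gives $\mathbb E_\rho[v_i^2]\le(1+3S)\,\mathbb E_\rho[v_i^2/(1+v_i^2)]$. Since $KL_i\le v_i^2/8$ and $w_i\ge e^{-BR}/4$, Lemma 1 yields
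$$\mathbb E_\rho[\overline{KL}]\le\frac{3e^{BR}(1+3S)}\alpha\,\mathbb E_\rho[\overline{\mathcal D}_\alpha].$$
Their Rényi bound for this output therefore gives a Kullback–Leibler bound of the same order in $d/n$, without truncating the prior.

### 6.2 Scope of the Lower Bounds

Our designs depend on $n$, and we have not optimized the constants. The results concern uniform finite-sample guarantees, and they are compatible with the classical asymptotics under a fixed regular design distribution.

The separation from the minimax risk is proved in Hellinger distance. We do not determine the minimax Rényi risk over all estimators. Theorem 1 also does not cover dimensions two and three, priors that are not log-concave, or penalties tuned on the responses.
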